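# Fusing Arbitrary Estimators of Finite-Valued Functions Without Additional Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown function with finitely many values is observed at $l$ independent points from an unknown distribution, and $N$ arbitrary estimators are each trained on all $l$ examples. We show that they can be fused, with no further labels, so that the actual performance guarantee of the best one is nearly retained. The fuser reruns the estimators and uses $l$ unlabeled points. If some estimator has error at most $\epsilon$ with probability $1-\delta$, then the fuser has error $O(\epsilon+\ln(1/\delta)/l)$ with probability $1-O(N\delta^{\theta}\ln 2l)$, for any fixed $\theta\in(0,1/2)$. The constants depend only on $\theta$ and the number of function values. No cover size, stability or noise condition is imposed. At this precision no fuser has an exponent $\theta>1/2$, even for two empirical error minimizers. Our fuser takes exponential time. A polynomial-time version has error at most $1/l$ plus the best expected error, multiplied by a polynomial in $N$, $\ln l$ and the inverse failure probability. Without unlabeled points, without reruns, or with unrestricted real function values, every fuser can be forced to have constant error although one of two estimators is almost always exact.

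*Index terms*— Function estimation, information fusion, PAC learning, model selection, unlabeled data

## 1 Introduction

A practitioner with an expensive sample and several estimation methods would like to train every method on the whole sample, and then do about as well as the best of them. The difficulty is that no examples remain with which to compare the results. Training errors need not help, since every estimate may fit the sample exactly. Setting examples aside changes the estimators being compared. Informally, we show that unlabeled points can take the place of the missing test examples. Each estimator is asked to reproduce a labeling after some of its training points have been exchanged for unlabeled ones, and the fuser favors estimators that withstand the exchange of many points.

Combining estimators has a long history in forecasting [2] and in concept learning [18]. Rao [17] studied it in the Probably Approximately Correct (PAC) framework, with noise-free function values and with one sample serving both the estimators and the fuser. His estimators minimize empirical error over classes of known cover size. His benchmark is a failure probability of at most $\delta_1+\dots+\delta_N$, where $\delta_j$ is the upper bound obtained from the $j$th cover size. He observed that comparing actual failure probabilities might be mathematically more satisfying, and he asked about probabilistic estimators. We take up both questions for functions with finitely many values.

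Let $f:\mathcal X\to\mathcal Y$ be unknown, where $\mathcal Y$ has $k\ge2$ elements. The sample is $(X_1,f(X_1)),\dots,(X_l,f(X_l))$, where the $X_i$ are independent and identically distributed (iid) according to an unknown $P_X$. The error of $h:\mathcal X\to\mathcal Y$ is

$$I(h)=P_X\{x:h(x)\ne f(x)\}.$$

For indicator functions this is the expected square error. For any finite $\mathcal Y\subset[0,1]$ the two errors agree up to a factor depending only on $\mathcal Y$. All maps are assumed measurable.

The estimators may be good for reasons unknown to us, for the particular pair $(P_X,f)$ only, and at the sample size $l$ only. Our main result bounds the error distribution of one fuser in terms of the error distribution of each estimator. With $l$ unlabeled points, the precision is retained up to a constant factor and a term of order $\ln(1/\delta)/l$. The failure probability $\delta$ becomes essentially $N\sqrt\delta$, up to a factor $\ln 2l$. Conversely, order $\min\{1,\sqrt{N\delta}\}$ is unavoidable at this precision. Thus actual failure probabilities do not in general obey a sum rule, and $1/2$ is the critical exponent.

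We now compare this with earlier work. For a fixed set of functions, or estimates trained on separate data, optimal aggregation rates are known; see [14] and the recent account in [10]. Testing PAC hypotheses on additional examples is classical [8]. For arbitrary algorithms, oracle inequalities for cross-validation and the super learner compare with estimators trained on a proper part of the sample [1, 21]. Results for the whole sample use stability [7, 13], or Gaussian noise together with projection, affine or Lipschitz estimators [15, 4, 5]. Luo and Barber [16] show that assumption-free tests comparing two algorithms have little power unless the data greatly exceed the training size. This does not conflict with our result, which supplies a good estimate but no certificate of its quality. We know of no published full-sample guarantee for arbitrary estimators in the noise-free setting.

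Several ingredients have antecedents. Unlabeled data were used for model selection in [19], and retraining on self-labeled data is the idea of reverse validation [24]. Exchanging labeled and unlabeled points is standard in transduction and conformal prediction [22, 23]. Our counting argument is of the type used for the Johnson bound [12], and our final selection rule is that of Birgé [6]. The main step here is to compare the numbers of exchanged points that two estimators withstand. This makes the probabilities of two kinds of mistake multiply.

Section 2 states the main theorem and its consequences. Section 3 constructs the fuser and proves the theorem. Section 4 gives the polynomial-time version, and Section 5 contains the lower bounds.

## 2 Fuser Versus Best Estimator

**Definition 2.1** An *estimator* $A_j$ is any map from $(\mathcal X\times\mathcal Y)^l$ to functions $\mathcal X\to\mathcal Y$. Its output on the sample is $\hat f_j$, and its *actual failure probability* is

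$$\delta_j(\epsilon)=P[I(\hat f_j)>\epsilon].$$

This quantity depends on $P_X$ and $f$, and is not known to the fuser.

**Definition 2.2** A *fuser* is a possibly randomized procedure that receives the sample and $u\ge1$ further iid unlabeled points $X'_1,\dots,X'_u$ from $P_X$. It may run $A_1,\dots,A_N$ on inputs of its choice. Its output is $\hat f_F$, and $\delta_F(\epsilon)=P[I(\hat f_F)>\epsilon]$.

Throughout, $N\ge2$ and $n=\min\{l,u\}$.

**Theorem 2.1** *Let $k\ge2$ and $0<\theta<1/2$. There are constants $c\in(0,1]$ and $C$, depending only on $k$ and $\theta$, and a fuser that returns one of $\hat f_1,\dots,\hat f_N$, with the following property. For all estimators, all $P_X$ and $f$, every $j$ and every $\epsilon\in(0,1]$,*

$$\delta_F(\epsilon)\le CN\sum_{t\ge0:\ 2^t\epsilon\le1}\Big[\delta_j(c2^t\epsilon)+e^{-c2^t\epsilon n}\Big]^{\theta}.\tag{2.1}$$

In the terminology of [17], the fuser class consists of the $N$ projections, so it is the smallest class with the isolation property. From now on $c$ and $C$ may change from line to line, but depend only on $k$ and $\theta$.

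**Corollary 2.1** *The same fuser satisfies the following for every $j$.*

*(i) If $\delta_j(\epsilon)\le\delta\le1/e$, then*

$$P\Big[I(\hat f_F)>C\Big(\epsilon+\frac{\ln(1/\delta)}n\Big)\Big]\le CN\delta^\theta\ln 2n .$$

*(ii) Let $\epsilon_0\ge0$ and $b\ge1$. Suppose that $I(\hat f_j)\le\epsilon_0+b\ln(1/\beta)/n$ with probability at least $1-\beta$, for all $\beta\in(0,1)$. Then for all such $\beta$, with probability at least $1-\beta$,*

$$I(\hat f_F)\le C\Big(\epsilon_0+\frac{b\ln(N/\beta)}n\Big).$$

*(iii) For all $\lambda\ge1$,*

$$P\Big[I(\hat f_F)>\lambda\Big(E\,I(\hat f_j)+\frac1n\Big)\Big]\le CN\lambda^{-\theta}.$$

**Proof:** Precisions above 1 need no argument. For (i), apply (2.1) at precision $(\epsilon+\ln(1/\delta)/n)/c$. There are at most $\log_2 2n$ terms, and each bracket is at most $2\delta$.

For (ii), use precision $(\epsilon_0+bs/n)/c$ with $s\ge1$. The $t$th bracket is at most $2\exp(-2^ts)$, so the bound is at most $CNe^{-\theta s}$. Take $s$ to be a large multiple of $\ln(N/\beta)$.

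For (iii), Markov's inequality and $e^{-x}\le1/x$ bound the $t$th bracket by $1/(c2^t\lambda)$. The resulting series is geometric. $\square$

For fixed $N$ and $u=l$, part (iii) says that the fuser attains, in probability, the convergence rate of the best estimator down to the rate $1/l$. Nothing is assumed about how the errors vary with $l$.

Theorem 2.1 also covers probabilistic estimators. Draw the random seed of each estimator once and keep it for all reruns. Apply (2.1) conditionally on the seeds, and average using the concavity of $x^\theta$.

## 3 Stable Labelings and the Fusion Rule

The idea is as follows. We build a test that withholds $m$ examples. An estimate with error $d$ passes with probability at most about $p=(1-d)^m$. A good estimator with failure probability $\delta$ fails with probability at most about $\delta/p^2$. The bad estimate can win only if both events occur at about the same $m$. Their probabilities multiply, and $p\min\{1,\delta/p^2\}\le\sqrt\delta$.

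We first fix the constants, making no attempt to optimize them. Let $\gamma=(1-2\theta)/5$. Choose $\eta>0$ with $40k^2\eta\le\gamma$ and $4\eta\ln(1/\eta)\le\gamma$, and put

$$\zeta=\eta^2e^{-2k/(\gamma\eta)},\qquad w=\Big\lceil\frac{12k}{\gamma\zeta}\Big\rceil,\qquad K=\lceil2/\eta\rceil+1,\qquad M=\min\{l,\lfloor u/w\rfloor\}.$$

If $M=0$, then $n<w$ and (2.1) is trivial for large $C$. So assume $M\ge1$, which gives $M\ge n/(2w)$.

A *scale* is a number $d=(1+\eta)^{-t}$ with $t=0,1,2,\dots$. With it we associate

$$a=\max\{1-d,1/k\},\qquad\kappa=\ln(1/a).$$

These satisfy

$$d/2\le\kappa\le kd,\qquad\kappa\le\ln k.\tag{3.1}$$

For $1\le m\le M$, the *pool* consists of the last $m$ labeled points and the first $(w-1)m$ unlabeled points. Shuffle it by an independent uniform permutation to obtain $Z_1,\dots,Z_{wm}$. Let $H$ be the ordered tuple of positions now occupied by $X_{l-m+1},\dots,X_l$.

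A *labeling* is an element of $\mathcal Y^{wm}$. The true labeling is $y=(f(Z_1),\dots,f(Z_{wm}))$, and $\rho$ denotes the fraction of positions at which two labelings differ.

Let $\mathcal G_m$ be generated by $Z_1,\dots,Z_{wm}$ and by all labeled and unlabeled points outside the pool. Since the points are iid, the shuffled sequence is independent of the permutation. Hence, **given $\mathcal G_m$, the tuple $H$ is uniform among ordered $m$-tuples of distinct positions.**

For such a tuple $U=(U_1,\dots,U_m)$ and a labeling $g$, run $A_j$ on the first $l-m$ examples followed by $(Z_{U_1},g_{U_1}),\dots,(Z_{U_m},g_{U_m})$. Let $\Phi_j(U,g)$ be the labeling that equals $g$ on $U$ and equals the resulting predictions elsewhere. It depends on $g$ only through its values on $U$. In particular, the fuser knows

$$h_j=\Phi_j(H,y),$$

which consists of the known labels on $H$ and the predictions of $\hat f_j$ elsewhere.

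**Definition 3.1** Fix $d$, $m$ and a radius $r\ge0$, and let $\tau=\frac12e^{-(2+\gamma)\kappa m}$. A labeling $g$ is *stable for $j$* if

$$P_U[\rho(\Phi_j(U,g),g)>r]<\tau$$

for a uniform tuple $U$. The *list* $\mathcal L_j$ is a maximal set of stable labelings with pairwise distances greater than $2r$, chosen greedily in lexicographic order.

The list is $\mathcal G_m$-measurable, and every stable labeling is within $2r$ of one of its members. Say that $g$ *fits* if it differs from $y$ at no more than $\eta dm$ positions of $H$. The fuser can check this.

**Lemma 3.1** *Fix $d$, $m$, $j$ and any $r\ge0$. Let $W_{j,m}$ be the event that some $g\in\mathcal L_j$ with $|\rho(g,y)-d|\le4\eta d$ fits. Then*

$$P[W_{j,m}\mid\mathcal G_m]\le Ke^{-(1-\gamma)\kappa m}.$$

**Proof:** We first show that fewer than $K$ members of the list lie within $(1+4\eta)d$ of $y$. Suppose that $K$ of them do. We claim that two of these agree on a fraction at least $a^2-9\eta d$ of the positions.

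Consider the case $1-d\ge1/k$. At a given position let $p$ be the fraction of the $K$ members that differ from $y$. Two distinct members chosen at random both agree with $y$ there with probability

$$(1-p)^2-\frac{p(1-p)}{K-1}.$$

The average $\bar p$ of $p$ over positions is at most $(1+4\eta)d$. By Jensen's inequality, some pair agrees on a fraction at least

$$(1-\bar p)^2-\frac{\bar p}{K-1}\ge(a-4\eta d)^2-\eta d\ge a^2-9\eta d.$$

In the case $1-d<1/k$, take $k+1\le K$ of the members. At each position two of them agree. Hence some pair agrees on a fraction at least $2/(k(k+1))\ge a^2$. This proves the claim.

Let $g,g'$ be such a pair and $\nu=\rho(g,g')$. Then $\nu\le1-a^2+9\eta d\le3d$. Since $w-1\ge3/\eta$, a uniform tuple avoids all their disagreements with probability at least

$$\Big(1-\frac{\nu w}{w-1}\Big)^m\ge(a^2-10\eta d)^m\ge e^{-2\kappa m-20k^2\eta dm}\ge2\tau.$$

Here we used $a\ge1/k$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, and (3.1). For such a tuple $\Phi_j(U,g)=\Phi_j(U,g')$. This labeling cannot be within $r$ of both $g$ and $g'$, because $\nu>2r$. By stability the event therefore has probability less than $2\tau$, a contradiction.

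Now fix a member $g$ with $\rho(g,y)\ge(1-4\eta)d$, and let $\xi$ count its disagreements with $y$ on $H$. Given $\mathcal G_m$, the variable $\xi$ is hypergeometric. By Markov's inequality and Lemma A.1(a),

$$P[\xi\le\eta dm\mid\mathcal G_m]\le\eta^{-\eta dm}(1-d+5\eta d)^m\le\exp\{-\kappa m+(5k\eta+\eta\ln(1/\eta))dm\}.$$

By (3.1) and the choice of $\eta$, this is at most $e^{-(1-\gamma)\kappa m}$. Sum over the fewer than $K$ relevant members. $\square$

We now define the fuser. For the rest of this section the radius is $r=\zeta d$. The *levels* are the integers obtained by starting from 1 and passing from $m$ to

$$m^+=\min\{M,\lceil(1+\gamma)m\rceil\}$$

until $M$ is reached.

1. Estimator $j$ *passes* at scale $d$ and level $m$ if some $g\in\mathcal L_j$ fits and satisfies $\rho(g,h_j)\le3r$. Its *depth* at scale $d$ is the largest level at which it passes, or 0 if there is none.
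2. Let $\Delta_{ij}$ be the fraction of the $u$ unlabeled points on which $\hat f_i$ and $\hat f_j$ differ. If $\Delta_{ij}>0$, let $d_{ij}$ be the smallest scale that is at least $\Delta_{ij}$. In that case $j$ *challenges* $i$ if, at scale $d_{ij}$, the depth of $j$ is at least that of $i$.
3. Let $R_i$ be the largest $\Delta_{ij}$ over the challengers $j$ of $i$, or 0 if there are none. Return $\hat f_F$, where the index $F$ minimizes $R_i$.

Let $\tilde I_j$ be the fraction of the unlabeled points on which $\hat f_j\ne f$. If $\Delta_{iF}>0$, then one of $i$ and $F$ challenges the other. Hence $\Delta_{iF}\le\max\{R_i,R_F\}=R_i$, and

$$\tilde I_F\le\tilde I_i+R_i\qquad\text{for every }i.\tag{3.2}$$

**Lemma 3.2** *Fix $i$ and a scale $d$, and let $\delta=\max\{P[\tilde I_i>r/2],\,e^{-2\kappa M}\}$. The probability that some $j$ with $d_{ij}=d$ challenges $i$ is at most $CN\delta^\theta$.*

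**Proof:** Put $L=\frac12\ln(1/\delta)$, so that $L\le\kappa M$. We may assume $\gamma L\ge1$, since otherwise the bound is trivial. Write $z_m=\kappa m$. By (3.1),

$$z_{m^+}\le(1+\gamma)z_m+\ln k.\tag{3.3}$$

Let $m_0$ be the first level with $z_{m_0}\ge\gamma L$. Then $z_{m_0}\le(1+\gamma)\gamma L+\ln k$. Only levels $m\ge m_0$ are used below. Along these levels $z_m$ increases by at least $\gamma$ at each step, except possibly the last. Thus each exponential sum below is at most $C$ times its largest term.

*Exceptional events.* Let $E_0=\{\tilde I_i>r/2\}$. At level $m$ consider the following events.

- $E_1$: $\tilde I_i\le r/2$, but $\rho(h_i,y)>r$.
- $E_2$: $y$ is stable for $i$, but the first member of $\mathcal L_i$ within $2r$ of $y$ does not fit.
- $E_{3,j}$: $\tilde I_j\le2d$, but $|\rho(h_j,y)-(1-1/w)\tilde I_j|>\eta d$.

Given the labeled sample and $\tilde I_j$, the count $wm\,\rho(h_j,y)$ is hypergeometric with mean $(w-1)m\tilde I_j$. Lemma A.1(b) gives

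$$P[E_1]\le2e^{-\zeta dwm/6},\qquad P[E_{3,j}]\le2e^{-\eta^2dwm/5}.$$

The member named in $E_2$ is $\mathcal G_m$-measurable, and its conditional expected number of disagreements with $y$ on $H$ is at most $2rm$. Lemma A.1(c) gives

$$P[E_2]\le(2e\zeta/\eta)^{\eta dm}.$$

By the choice of $\zeta$ and $w$, each of these three bounds is at most

$$2e^{-2kdm/\gamma}\le2e^{-2z_m/\gamma}\le2\delta .$$

Let $E$ be the union of $E_0$ and all these events, over all $j$ and all levels $m\ge m_0$. Summing gives $P[E]\le CN\delta$.

*Failure of estimator $i$.* Let $V_m$ be the event that $y$ is not stable for $i$ at level $m$. For $g=y$, the probability in Definition 3.1 equals $P[\rho(h_i,y)>r\mid\mathcal G_m]$. Markov's inequality gives

$$P[V_m]\le\frac{P[E_0]+P[E_1]}\tau\le6\delta e^{(2+\gamma)z_m}.\tag{3.4}$$

Outside $E\cup V_m$, the member named in $E_2$ fits and is within $3r$ of $h_i$. So $i$ passes at level $m$.

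*Success of a challenger.* Suppose that $E$ does not occur and $d_{ij}=d$. Then $(1-\eta)d\le\Delta_{ij}\le d$ and $|\tilde I_j-\Delta_{ij}|\le r$. In particular $\tilde I_j\le2d$, so

$$|\rho(h_j,y)-\tilde I_j|\le\eta d+2d/w\le2\eta d .$$

Every $g$ within $3r$ of $h_j$ therefore satisfies $|\rho(g,y)-d|\le3\eta d+4r\le4\eta d$. Hence, if $j$ passes at level $m$, then $W_{j,m}$ occurs.

*The product bound.* The event $V_{m^+}$ depends only on the first $l-m^+$ examples and on the pool of level $m^+$ as an unordered multiset. That pool contains the pool of level $m$. Thus $V_{m^+}$ is $\mathcal G_m$-measurable. Lemma 3.1, (3.3) and (3.4) now give

$$P[V_{m^+}\cap W_{j,m}]\le6K\delta\,e^{(2+\gamma)z_{m^+}-(1-\gamma)z_m}\le C\delta\,e^{(1+5\gamma)z_m}.\tag{3.5}$$

Finally, suppose that $j$ challenges $i$ with $d_{ij}=d$, and that neither $E$ nor $V_{m_0}$ occurs. Then $i$ has depth at least $m_0$. So $j$ has some depth $m\ge m_0$, and $W_{j,m}$ occurs. If $z_m<L$, then $m<M$. In that case $i$ does not pass at level $m^+$, so $V_{m^+}$ occurs as well. The probability in the lemma is therefore at most

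$$CN\delta+P[V_{m_0}]+NK\sum_{z_m\ge L}e^{-(1-\gamma)z_m}+CN\delta\sum_{\gamma L\le z_m<L}e^{(1+5\gamma)z_m}.$$

Since $(2+\gamma)(1+\gamma)\gamma\le1$, the second term is at most $C\delta e^L=C\delta^{1/2}$. The third is at most $CN\delta^{(1-\gamma)/2}$. The fourth is at most $CN\delta^{(1-5\gamma)/2}=CN\delta^\theta$. $\square$

**Proof of Theorem 2.1:** Fix an index $i$. Given the labeled sample, $u\tilde I_j$ is binomial with mean $uI(\hat f_j)$. Lemma A.1(b) gives, for $x>0$,

$$P[\tilde I_i>x]\le\delta_i(x/2)+2e^{-xu/6},\tag{3.6}$$

and, by a union bound over the $N$ estimates,

$$P[I(\hat f_F)>\epsilon,\ \tilde I_F\le\epsilon/2]\le2Ne^{-\epsilon u/10}.$$

Together with (3.2), the latter yields

$$\delta_F(\epsilon)\le2Ne^{-\epsilon u/10}+P[\tilde I_i>\epsilon/4]+P[R_i>\epsilon/4].$$

By (3.6), the first two terms are bounded by the term $t=0$ of (2.1), for suitable constants. For the third, use Lemma 3.2, (3.6) and $2\kappa M\ge dn/(2w)$:

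$$P[R_i>\epsilon/4]\le CN\sum_{\text{scales }d>\epsilon/4}\big[\delta_i(cd)+e^{-cdn}\big]^\theta.$$

Each interval $(x,2x]$ contains at most $C$ scales, and the bracket is nonincreasing in $d$. Grouping the scales dyadically and decreasing $c$ gives (2.1). $\square$

## 4 A Polynomial-Time Fuser

The lists of Section 3 are found by examining all labelings of a pool. At radius zero only the labeling $h_j$ has to be examined, and its stability can be tested by sampling. This gives an efficient fuser with a weaker guarantee.

**Theorem 4.1** *Let $\beta\in(0,1)$ and $Q=N\ln(2n)/\beta$. There is a fuser, given $\beta$, that makes at most $CQ^{12}$ reruns, evaluates each on at most $u$ points, and with probability at least $1-\beta$ satisfies*

$$I(\hat f_F)\le CQ^{13}\Big(\min_jE\,I(\hat f_j)+\frac1n\Big).$$

*Here $C$ depends only on $k$.*

**Proof:** Use the constants of Section 3 with $\theta=1/4$. We may again assume $M\ge1$. Put $L=2\ln(C_1Q)$ for a large constant $C_1\ge k$, and let $J=\lceil2Le^{5L}\rceil$. Then $J\le CQ^{11}$.

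For each power of two $m\le M$, call $j$ *confirmed at $m$* if $\Phi_j(U,h_j)=h_j$ for each of $J$ independent uniform tuples $U$. Return an estimate that is confirmed on the longest initial segment of $1,2,4,\dots$. This takes at most $NJ\log_2 2n\le CQ^{12}$ reruns.

Let $i$ attain $\bar\epsilon=\min_jE\,I(\hat f_j)$. Let $m^*\le M$ be the largest power of two with $4(J+1)wm^*\bar\epsilon\le\beta$. If there is none, the asserted bound exceeds 1 for large $C$.

For $U=H$, and for each of the $J$ sampled tuples, $P[\Phi_i(U,y)\ne y]\le wm\bar\epsilon$. If all these labelings equal $y$, then $i$ is confirmed at $m$. Summing over $m$, we see that $i$ is confirmed at every $m\le m^*$ with probability at least $1-\beta/2$.

Fix $j$ and a scale $d\ge4L/m^*$. By (3.1) there is a power of two $m\le m^*$ with $L\le\kappa m\le2L$. We bound the probability that $d/(1+\eta)<I(\hat f_j)\le d$ and $j$ is confirmed at $m$. Use Definition 3.1 with $r=0$, so that $\mathcal L_j$ contains every stable labeling. There are three cases.

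- The distance $\rho(h_j,y)$ differs from $d$ by more than $4\eta d$. It then differs from $(1-1/w)I(\hat f_j)$ by more than $\eta d$. By Lemma A.1(b), this case has probability at most $2e^{-\eta^2dwm/5}\le2e^{-L}$.
- The labeling $h_j$ is not stable. Since $\tau\ge\frac12e^{-5L}$, confirmation has conditional probability at most $(1-\tau)^J\le e^{-L}$.
- Neither of these holds. Since $h_j$ agrees with $y$ on $H$, the event $W_{j,m}$ occurs. By Lemma 3.1 its probability is at most $Ke^{-L/2}$.

There are at most $CN\ln 2n$ pairs $(j,d)$. For large $C_1$ the total probability is at most $\beta/2$. Hence, with probability at least $1-\beta$, the returned estimate is confirmed at every $m\le m^*$ and satisfies

$$I(\hat f_F)\le\frac{4L}{m^*}\le8L\Big(\frac1M+\frac{4(J+1)w\bar\epsilon}\beta\Big)\le CQ^{13}\Big(\bar\epsilon+\frac1n\Big).\qquad\square$$

## 5 Lower Bounds

In this section the fuser may return any function and has unlimited computing power. We first show that the square root and a polynomial dependence on $N$ are necessary. The estimators minimize empirical error over given classes, as in [17].

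**Theorem 5.1** *Fix $N\ge2$ and $\delta\in(0,1)$, and let $l$ be sufficiently large. For each of (i) and (ii) there are a distribution $P_X$ and classes $\mathcal F_1,\dots,\mathcal F_N$ of indicator functions with the following properties. If $f\in\mathcal F_j$, then empirical error minimization over $\mathcal F_j$ returns $f$ with probability at least $1-\delta$. Yet every fuser, even one that knows $P_X$, satisfies for some $f\in\bigcup_j\mathcal F_j$:*

*(i) $P[I(\hat f_F)>(\ln l)/(2l)]\ge\frac16\min\{1,\sqrt{N\delta}\}$;*

*(ii) $P[I(\hat f_F)\ge1/4]\ge\frac1{18}\min\{1,N\delta\}$.*

**Proof:** In both parts we construct at most $N$ classes and repeat some if necessary. It suffices to prove the bounds for a randomly drawn $f$.

For (i), let $2^{s+1}\le N<2^{s+2}$ and $\lambda=\frac12\min\{1,\sqrt{N\delta}\}$. Let $D$ be the largest multiple of $2^s$ with $De^{-l/D}\le\lambda$. As $l\to\infty$ we have $D\sim l/\ln l$. Increasing $D$ by $2^s$ changes $De^{-l/D}$ by a factor tending to 1, so $De^{-l/D}\to\lambda$.

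Let $P_X$ be uniform on $D$ points. Assign to each point $x$ a vector $v_x\in\mathbb F_2^{s+1}$ with first coordinate 1, using all $2^s$ such vectors equally often. For $b\in\mathbb F_2^{s+1}$ put

$$\mathcal F_b=\Big\{f:\sum_xf(x)v_x=b\Big\}.$$

If two distinct members of a class agree on the sample, they differ on a nonempty set of unseen points whose vectors sum to zero. Such a set has even size $t$. There are at most $2^{-s}D^t/t!$ zero-sum sets of size $t$, and each is unseen with probability at most $e^{-tl/D}$. The failure probability within a class is therefore at most

$$2^{-s}(\cosh\lambda-1)\le4\lambda^2/N\le\delta.$$

Let $T$ be the number of unseen points. By Bonferroni's inequality,

$$P[T\ge1]\ge D(1-1/D)^l-\lambda^2/2\ge2\lambda/3$$

for large $l$. Draw $f$ uniformly from all indicator functions. Its value at an unseen point is a fair coin given the sample. Every fuser thus has error at least $1/D>(\ln l)/(2l)$ with probability at least $\lambda/3$.

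For (ii), let $2^s\le N<2^{s+1}$ and $D=l+s-\lceil\log_2(1/\delta)\rceil$. Let $P_X$ be uniform on $\mathbb F_2^D$. Divide the linear functions into classes according to their first $s$ coefficients. The failure probability within a class is at most $2^{D-s-l}\le\delta$.

The events that the various nonzero linear functions vanish on the sample are pairwise independent. The expected number that occur is $\mu=(2^D-1)2^{-l}\ge N\delta/8$. By the second moment inequality, at least one occurs with probability at least $\mu/(1+\mu)\ge\frac19\min\{1,N\delta\}$. On that event a uniformly drawn linear $f$ is, given the sample, uniform over at least two functions at mutual distance $1/2$. At most one of these is at distance less than $1/4$ from the fuser's output. $\square$

**Corollary 5.1** *Theorem 2.1 is false for every $\theta>1/2$, even when $k=N=2$ and $u\ge l$.*

**Proof:** Use the construction in (i) with $N=2$ and $\epsilon=1/(2D)$. The estimator whose class contains $f$ has error at most $T/D$, and error zero unless $T\ge2$. Since $P[T\ge t]\le\lambda^t/t!$, we have $\delta_j(x)\le\lambda^2/\lceil xD\rceil!$ for $x>0$. Also $\epsilon l\to\infty$. The right side of (2.1) is therefore at most $C\lambda^{2\theta}+o(1)$, with $C$ independent of $\lambda$. For some $f$ the left side is at least $\lambda/3$. This is a contradiction for small $\lambda$. $\square$

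The next result shows that each of our three requirements is needed.

**Proposition 5.1** *Fix $l$ and $\delta>0$, and consider any one of the following settings.*

*(a) The function is an indicator, $P_X$ is unknown, and there are no unlabeled points.*

*(b) The function is an indicator and $P_X$ is known, but the fuser receives only the sample and the estimates.*

*(c) The function takes arbitrary values in $[0,1]$, and $P_X$ is known.*

*For every fuser there is an instance with $N=2$ in which one estimator has zero error with probability at least $1-\delta$, while the fuser has expected square error at least $1/50$.*

**Proof:** In each case we draw a random instance with a sufficiently large size parameter $q$.

(a) We use secret sharing [20]; related constructions appear in [3]. Draw independent fair bits $b,y_1,\dots,y_q$. For each $(l+1)$-subset $S$ of $\{1,\dots,q\}$, independently give each member of $S$ one bit. These bits are uniform subject to having sum $b+\sum_{i\in S}y_i$ modulo 2. The point $x_i$ records the index $i$ and all bits given to $i$. Let $P_X$ be uniform on $x_1,\dots,x_q$, and let $f(x_i)=y_i$.

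The two estimators assume $b=0$ and $b=1$, respectively. Each repeats the labels it has seen. From $l$ distinct examples and a new point, each recovers the sum for the corresponding set $S$ and solves for the new label. The correct estimator has zero error with probability at least $1-l^2/q$.

Suppose that the sample points and the test point are distinct, with index set $S$. For every other set at least one member is missing, so the visible bits for that set are independent and uniform. The bits for $S$ are independent of the labels because $b$ is uniform. The test label is thus a fair coin given the sample and the test point. The expected square error of any fuser is at least $\frac14(1-(l+1)^2/q)$.

(b) Let $P_X$ be uniform on $q$ points, and let $f,g$ be independent uniform indicator functions. One estimator always returns $f$. The other returns $g$, corrected to agree with the sample. Present them in random order. Off the sample the two outputs consist of independent fair bits, so the order is independent of all that the fuser sees. At an unseen point the outputs differ with probability $1/2$, and then either is equally likely to be right. The expected square error is at least $\frac18(1-l/q)$.

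(c) Let $q>l$ be prime and let $P_X$ be uniform on $\mathbb F_q$. Represent $v\in\{0,\dots,q-1\}$ by the label $v/q$. For $b\in\{0,1\}$, let $\mathcal F_b$ consist of the polynomials of degree at most $l$ whose coefficient of $x^l$ is $b$. If the sample points are distinct, each class has exactly one interpolant $f_b$. Interpolation in the correct class is then exact.

For uniform $f\in\mathcal F_0\cup\mathcal F_1$, the two interpolants are equally likely, and

$$f_1(x)-f_0(x)=\prod_{i=1}^l(x-X_i)\quad\text{in }\mathbb F_q.$$

At a test point different from $X_2,\dots,X_l$, this product is uniform because $X_1$ is uniform. The two labels differ by at least the distance from the product divided by $q$ to the nearest integer. The mean square of that distance tends to $1/12$. The expected square error of any fuser is therefore at least $1/48-o(1)$ as $q\to\infty$. $\square$

## 6 Conclusions

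For functions with finitely many values, arbitrary estimators trained on a whole sample can be fused using reruns and unlabeled points. The fuser nearly retains the actual guarantee of the best estimator at the same sample size. At the precision of Theorem 2.1, every confidence exponent below $1/2$ is attainable, and no exponent above $1/2$ is.

Several questions remain open. The upper bound has the factor $N$, while the matching lower bound in $\delta$ has $\sqrt N$. The example that forces the square root has errors of order $(\ln l)/l$. At a fixed precision we have shown only that order $N\delta$ is necessary, so a sum rule might hold there. Our constants are very large. Finally, we do not know whether the full guarantee of Theorem 2.1 can be attained with polynomially many reruns.

## Appendix

We collect the known inequalities used above. Part (a) follows from Hoeffding's comparison of sampling with and without replacement [9, Theorem 4]. Parts (b) and (c) are the resulting Chernoff bounds; see [11, Section 2.1].

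**Lemma A.1** *Let $\xi$ be binomial or hypergeometric, with $m$ draws and success fraction $p$, and let $\mu\ge mp$. For all $s,t>0$:*

*(a) $E\,s^\xi\le(1-p+ps)^m$;*

*(b) $P[|\xi-mp|\ge t]\le2\exp\{-t^2/(2\mu+t)\}$;*

*(c) $P[\xi\ge t]\le(e\mu/t)^t$.*
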